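\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\newcommand{\C}{\mathbb{C}}

\title{\Large\textbf{A short proof of the finite-size corrections\\ to Landauer's Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeb and Wolf improved Landauer's bound $\beta\Delta Q\geq\Delta S$ by an explicit term, valid when a finite-dimensional system interacts unitarily with an initially uncorrelated thermal reservoir of dimension $d<\infty$. Their proof relies on a separate paper about entropy inequalities and treats the two signs of $\Delta S$ by different methods. We give a short, self-contained proof of the whole theorem, with the same constants. An interpolation inequality in one real variable, combined with Klein's inequality, reduces an arbitrary reservoir to one with two energy levels. What remains is a tangent-line estimate. The same reduction yields the optimal bound for $\Delta S<0$ over quantum systems of unrestricted finite dimension, which Reeb and Wolf had left open.
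\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Erasing information produces heat. According to Landauer \cite{Lan61}, lowering the entropy of a memory by $\Delta S$, with the help of a reservoir at inverse temperature $\beta$, transfers to that reservoir an amount of heat $\Delta Q$ with
\begin{equation}\label{eq:landauer}
\beta\Delta Q~\geq~\Delta S~.
\end{equation}
Reeb and Wolf \cite{RW14} placed this statement in a minimal quantum-mechanical setting and quantified how far a reservoir of finite dimension $d$ must stay from equality. Their main theorem \cite[Theorem 6]{RW14} gives the best possible correction to (\ref{eq:landauer}) for $\Delta S\geq0$, a quadratic simplification of it, and a further correction for $\Delta S\leq0$. Most of the work behind it is done in the companion paper \cite{RW15}, which solves two optimization problems over $d$-dimensional states.

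\medskip

Our first result is a short proof of this theorem (Theorem \ref{thm:main} below). Let $f(s)$ be the entropy of the distribution $(1-s,\frac{s}{d-1},\ldots,\frac{s}{d-1})$, where $0\leq s\leq(d-1)/d$. Write the initial and final entropies of the reservoir as $f(r)$ and $f(s)$. For finite $\beta$ and $d\geq2$, the proof consists of the two inequalities
\begin{equation}\label{eq:chain}
\beta\Delta Q~\geq~(s-r)f'(r)~\geq~N\big(e^{(f(s)-f(r))/N}-1\big)~,
\end{equation}
where $N\geq N(d)$ and $N(d)\approx\frac14\log^2d$ is the constant of Reeb and Wolf. The first inequality says that, for given initial and final entropy, $\beta\Delta Q$ is smallest for a reservoir with one ground state and one degenerate excited level. The second says that $e^{f/N}$ lies below its tangent. Both hold for either sign of $\Delta S$.

Our second result settles a question from \cite[Section 7]{RW14}. When the system may be a quantum system of any finite dimension, the first inequality in (\ref{eq:chain}) determines the optimal lower bound on $\beta\Delta Q$ in terms of $\Delta S$ and $d$, also for $\Delta S<0$ (Theorem \ref{thm:optimal} and Corollary \ref{cor:compare}).

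Section \ref{sec:reduction} proves the first inequality in (\ref{eq:chain}). Section \ref{sec:finite} proves the second and deduces the theorem of Reeb and Wolf. Section \ref{sec:optimal} contains the second result and is not needed for the first.

\section{Setup and notation}\label{sec:setup}

\subsection{Setup of the process}\label{sec:process}

We work in the setting of \cite{RW14}. A \emph{process} is specified as follows:
\begin{enumerate}
\item[(a)] there are a system $S$ and a reservoir $R$, of finite dimensions $d_S$ and $d$;
\item[(b)] $R$ starts in the state $\rho_R=e^{-\beta H}/\tr{e^{-\beta H}}$, with $H$ Hermitian and $\beta\in[-\infty,+\infty]$;
\item[(c)] the joint initial state is $\rho_S\otimes\rho_R$, with $\rho_S$ arbitrary;
\item[(d)] the final state is $\rho'_{SR}=U(\rho_S\otimes\rho_R)U^\dagger$ for a unitary $U$.
\end{enumerate}
For $\beta=\pm\infty$, the state $\rho_R$ is the normalized projector onto the ground space of $\pm H$, and we set $\pm\infty\cdot0:=0$. With $\rho'_S$ and $\rho'_R$ the marginals of $\rho'_{SR}$, put
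\begin{equation}
\Delta S:=S(\rho_S)-S(\rho'_S)\,,\quad \Delta:=S(\rho'_R)-S(\rho_R)\,,\quad \Delta Q:=\tr{H(\rho'_R-\rho_R)}\,.
\end{equation}

\subsection{Differences to previous works}\label{sec:previous}

The closest earlier work is the original proof in \cite{RW14,RW15}. For $\Delta S\geq0$ it uses a tight lower bound $M$ on the relative entropy in terms of the entropy difference. That bound is obtained by passing to commuting states and minimizing over pairs of distributions, and its monotonicity and lower estimates are then established separately \cite[Theorems 1 and 2]{RW15}. For $\Delta S\leq0$ the proof integrates the inverse energy variance twice along the thermal states of $H$. It then inserts a bound on the heat capacity, which is proved with Lagrange multipliers \cite[Theorem 8]{RW15}.

The present proof needs neither optimization, no reduction to commuting states, no integration along thermal states, and no regularity properties of $M$. The simplification comes from fixing \emph{both} reservoir entropies, and not only their difference. The lower bound on the heat is then linear in $s$, and the dependence on the Hamiltonian enters only through the traces $\tr{\rho_R^t}$.

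Several ingredients are known. The equality in Lemma \ref{lem:balance} is from \cite{ELB10,RW14}. The functions $M$ and $N(d)$, the extremal states, and the exponential lower bound on $M$ are from \cite{RW15}. In particular, the exponential bound in Theorem \ref{thm:main} can also be deduced from that paper. The statement of Lemma \ref{lem:powers} is due to Harremo\"es and Tops\o e \cite{HT01} for $t=2$, and to Berry and Sanders \cite{BS03} in general; see also Sakai and Iwata \cite{SI16}. Those of \cite{BS03,SI16} are proofs by deforming the distribution at fixed entropy. We give a much shorter one by the interpolation method familiar from moment problems \cite{KS66}. Comparing the final reservoir state with thermal states at other temperatures, for a fixed Hamiltonian, is the basis of \cite[Appendix C.1]{RW14} and \cite{TSL20}. Exponential concavity of entropies has been studied in \cite{AM18}. We are not aware of an earlier use of Lemma \ref{lem:powers} to bound the relative entropy or the heat as in Proposition \ref{prop:reduction}.

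\subsection{Notation}\label{sec:notation}

Logarithms are natural. We write $S(\rho)=-\tr{\rho\log\rho}$ for the entropy and $D(\sigma\|\rho)=\tr{\sigma(\log\sigma-\log\rho)}$ for the relative entropy. The mutual information of the final state is $I(S':R')=S(\rho'_S)+S(\rho'_R)-S(\rho'_{SR})$. Sections \ref{sec:reduction} and \ref{sec:finite} use two textbook inequalities \cite{NC00}: Klein's inequality $D(\sigma\|\rho)\geq0$, and its consequence $I(S':R')\geq0$.

For $d\geq2$, let $m:=(d-1)/d$. For $s\in[0,m]$, define
\begin{equation}
\tau_s:=\mathrm{diag}\Big(1-s,\frac{s}{d-1},\ldots,\frac{s}{d-1}\Big)\,,\qquad f(s):=S(\tau_s)=h(s)+s\log(d-1)\,,
\end{equation}
where $h$ is the binary entropy. For $s>0$,
\begin{equation}\label{eq:derivatives}
f'(s)=\log\frac{(1-s)(d-1)}{s}\,,\qquad f''(s)=-\frac{1}{s(1-s)}\,.
\end{equation}
So $f$ is a concave, strictly increasing bijection from $[0,m]$ onto $[0,\log d]$, and $e^{f'(s)}$ is the ratio of the largest to the smallest eigenvalue of $\tau_s$.

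The binary relative entropy $D_2(s\|r):=s\log\frac sr+(1-s)\log\frac{1-s}{1-r}$ equals $D(\tau_s\|\tau_r)$. For $r>0$ we therefore have
\begin{equation}\label{eq:Phi}
\Phi(s,r):=(s-r)f'(r)=\tr{(\tau_r-\tau_s)\log\tau_r}=f(s)-f(r)+D_2(s\|r)\,.
\end{equation}
Since $f'(r)\geq0$, the function $\Phi$ is non-decreasing in $s$.

\section{Reduction to a reservoir with two energy levels}\label{sec:reduction}

\subsection{Entropy and heat balance}

We begin with the equality form of Landauer's Principle, and include its proof for completeness.

\begin{lemma}[Balance equations \cite{ELB10,RW14}]\label{lem:balance}
Every process satisfies
\begin{equation}\label{eq:balance}
\Delta=\Delta S+I(S':R')\geq\Delta S\,,\qquad \beta\Delta Q=\Delta+D(\rho'_R\|\rho_R)\,.
\end{equation}
If $\beta$ is finite, then $\rho_R$ has full rank and $\beta\Delta Q=\tr{(\rho_R-\rho'_R)\log\rho_R}$. If $\beta=\pm\infty$, then either $\beta\Delta Q=+\infty$, or $\beta\Delta Q=0$ and $\Delta\leq0$.
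\end{lemma}
\begin{proof}
The first identity restates $S(\rho'_{SR})=S(\rho_S)+S(\rho_R)$. For finite $\beta$, the operators $\log\rho_R$ and $-\beta H$ differ by a constant, so $\beta\Delta Q=\tr{(\rho_R-\rho'_R)\log\rho_R}=\Delta+D(\rho'_R\|\rho_R)$. Let $\beta=\pm\infty$. If $\rho'_R$ is supported in the ground space of $\pm H$, then $\Delta Q=0$ and $D(\rho'_R\|\rho_R)=-\Delta$. Otherwise $\beta\Delta Q=D(\rho'_R\|\rho_R)=+\infty$.
\end{proof}

\subsection{Least heat at given reservoir entropies}

The next lemma is the only place where general spectra have to be compared.

\begin{lemma}[Traces of powers at fixed entropy]\label{lem:powers}
Let $\rho$ be a state on $\C^d$, $d\geq2$, with $S(\rho)=f(r)$ and $0<r<m$. Then
\begin{equation}
\tr{\rho^t}~\leq~\tr{\tau_r^t}\qquad\text{for all }t>0\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $a:=1-r$ and $b:=r/(d-1)<a$ be the eigenvalues of $\tau_r$, and let $p\geq1/d$ be the largest eigenvalue of $\rho$. Replacing the other $d-1$ eigenvalues of $\rho$ by their mean does not lower the entropy, so $f(r)\leq f(1-p)$ (Fano's inequality). Hence $p\leq a$, and the spectrum of $\rho$ lies in $[0,a]$.

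Choose constants $\alpha_0,\alpha_1,\alpha_2$ such that
\begin{equation}
g(x):=x^t-\alpha_0-\alpha_1x-\alpha_2\,x\log x\qquad\text{satisfies}\qquad g(b)=g'(b)=g(a)=0\,.
\end{equation}
This is possible because the strictly convex function $x\log x$ differs at $a$ from its tangent at $b$. Two applications of Rolle's theorem give $c\in(b,a)$ with $g''(c)=0$. The function $xg''(x)=t(t-1)x^{t-1}-\alpha_2$ is non-decreasing, its derivative being $t(t-1)^2x^{t-2}$. Thus $g$ is concave on $[0,c]$ and convex on $[c,a]$. On $[0,c]$ it lies below its tangent at $b$, which is zero. On $[c,a]$ it is at most $\max\{g(c),g(a)\}=0$.

It follows that $\tr{g(\rho)}\leq0=\tr{g(\tau_r)}$. Since $\rho$ and $\tau_r$ have the same dimension, trace and entropy, the terms with $\alpha_0,\alpha_1,\alpha_2$ cancel from this inequality.
\end{proof}

\begin{proposition}[Least heat at given entropies]\label{prop:reduction}
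Let $\rho,\sigma$ be states on $\C^d$, $d\geq2$, with $\rho$ of full rank. Define $r,s\in[0,m]$ by $S(\rho)=f(r)$ and $S(\sigma)=f(s)$. Then $r>0$ and
\begin{equation}\label{eq:reduction}
\tr{(\rho-\sigma)\log\rho}~\geq~\Phi(s,r)\,,\qquad\text{or equivalently}\qquad D(\sigma\|\rho)~\geq~D_2(s\|r)\,.
\end{equation}
\end{proposition}
\begin{proof}
As $\rho$ is not pure, $r>0$. If $r=m$, then $\rho$ is maximally mixed and both sides of the first inequality vanish. So let $r<m$. Both sides are continuous in $\sigma$, so we may also assume $0<s<m$.

Put $t:=f'(s)/f'(r)>0$. Comparing eigenvalue ratios shows that $\tau_s=\tau_r^t/\tr{\tau_r^t}$. Klein's inequality for $\sigma$ and $\rho^t/\tr{\rho^t}$, followed by Lemma \ref{lem:powers}, gives
\begin{equation}
-t\,\tr{\sigma\log\rho}~\geq~S(\sigma)-\log\tr{\rho^t}~\geq~S(\tau_s)-\log\tr{\tau_r^t}~=~-t\,\tr{\tau_s\log\tau_r}\,.
\end{equation}
Divide by $t$. Subtracting $S(\rho)=S(\tau_r)$ yields the first form of (\ref{eq:reduction}), and subtracting $S(\sigma)=S(\tau_s)$ yields the second.
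\end{proof}

\section{Finite-size corrections to the Landauer bound}\label{sec:finite}

For $d\geq2$ and $x\in[-\log d,\log d]$, the two quantities of Reeb and Wolf read, in our notation,
\begin{align}
N(d)~&:=~\max_{0<r<1/2}\,r(1-r)f'(r)^2\,,\label{eq:defN}\\
M(x,d)~&:=~\min_{0\leq s,r\leq m}\big\{D_2(s\|r)\;\big|\;f(s)-f(r)=x\big\}\,.\label{eq:defM}
\end{align}
Pairs with $r=0$ can be left out of (\ref{eq:defM}). Indeed, they give $+\infty$ unless $s=x=0$, and in that case any pair $s=r>0$ gives the same value $0$. By (\ref{eq:Phi}), and with $\min\emptyset:=+\infty$, we get
\begin{equation}\label{eq:MPhi}
x+M(x,d)~=~\min\big\{\Phi(s,r)\;\big|\;r>0,\ f(s)-f(r)=x\big\}\,.
\end{equation}

The following is \cite[Theorem 6]{RW14}, with an exponential term inserted into each chain of inequalities.

\begin{theorem}[Finite-size corrections]\label{thm:main}
Consider a process as in Section \ref{sec:process} with $2\leq d<\infty$, and let $N\geq N(d)$. If $\Delta S\geq0$, then
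\begin{equation}\label{eq:pos}
\beta\Delta Q~\geq~\Delta S+M(\Delta S,d)~\geq~N\big(e^{\Delta S/N}-1\big)~\geq~\Delta S+\frac{(\Delta S)^2}{2N}~\geq~\Delta S\,.
\end{equation}
If $\Delta S\leq0$, then
\begin{equation}\label{eq:neg}
\beta\Delta Q~\geq~N\big(e^{\Delta S/N}-1\big)~\geq~N-\sqrt{N^2-2N\Delta S}~\geq~\Delta S\,.
\end{equation}
The values $N=\frac14\log^2(d-1)+1$ and $N=\log^2d$ are both admissible. For $d=1$, every process has $\Delta Q=\Delta S=0$.
\end{theorem}

Note that $\Delta S\leq\Delta\leq\log d$, so $M(\Delta S,d)$ is defined in (\ref{eq:pos}). We prove the bounds in Section \ref{sec:proof} and check the two values of $N$ in Section \ref{sec:constants}.

\subsection{The tangent-line estimate}

The constant $N(d)$ is exactly what is needed to make $e^{f/N}$ concave.

\begin{lemma}[Exponential concavity of $f$]\label{lem:tangent}
For $N\geq N(d)$, $r\in(0,m]$ and $s\in[0,m]$,
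\begin{equation}
\Phi(s,r)~\geq~N\big(e^{(f(s)-f(r))/N}-1\big)\,.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:defN}) and continuity, $u(1-u)f'(u)^2\leq N$ for $0<u\leq1/2$. The same holds for $1/2<u\leq m$, because there $0\leq f'(u)\leq f'(1-u)$. By (\ref{eq:derivatives}) this says $(f')^2+Nf''\leq0$, so $e^{f/N}$ is concave on $[0,m]$. Its tangent at $r$ gives $e^{f(s)/N}\leq e^{f(r)/N}\big(1+(s-r)f'(r)/N\big)$, which is the claim.
\end{proof}

\subsection{Proof of the bounds}\label{sec:proof}

If $d=1$, then $\rho'_R=\rho_R$ and $U$ acts on $S$ alone, so $\Delta Q=\Delta S=0$. Let $d\geq2$. We first prove the leftmost inequalities in (\ref{eq:pos}) and (\ref{eq:neg}).

For $\beta=\pm\infty$ they follow from Lemma \ref{lem:balance}: either $\beta\Delta Q=+\infty$, or $\beta\Delta Q=0$ and $\Delta S\leq0$, and we have $M(0,d)=0$.

For finite $\beta$, write $S(\rho_R)=f(r)$ and $S(\rho'_R)=f(s)$. Lemma \ref{lem:balance} and Proposition \ref{prop:reduction} give $r>0$ and
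\begin{equation}\label{eq:master}
\beta\Delta Q~\geq~\Phi(s,r)\,,\qquad f(s)-f(r)~\geq~\Delta S\,.
\end{equation}
Lemma \ref{lem:tangent} turns this into $\beta\Delta Q\geq N(e^{\Delta S/N}-1)$. If $\Delta S\geq0$, choose $s'\in[r,s]$ with $f(s')-f(r)=\Delta S$. Then $\beta\Delta Q\geq\Phi(s',r)\geq\Delta S+M(\Delta S,d)$ by (\ref{eq:MPhi}).

The other inequalities do not involve the process. The second one in (\ref{eq:pos}) is Lemma \ref{lem:tangent} inserted into (\ref{eq:MPhi}), and the third follows from the exponential series. With $y:=-\Delta S/N\geq0$, the last two in (\ref{eq:neg}) read
\begin{equation}
e^{-y}+\sqrt{1+2y}~\geq~2\qquad\text{and}\qquad\sqrt{1+2y}~\leq~1+y\,.
\end{equation}
The left one is an equality at $y=0$, and the derivative $(1+2y)^{-1/2}-e^{-y}$ is non-negative because $e^{2y}\geq1+2y$. The right one follows by squaring.

\subsection{Explicit values of $N$}\label{sec:constants}

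Put $L:=\frac12\log(d-1)\geq0$ and substitute $r=1/(1+e^{2y})$ in (\ref{eq:defN}). This gives
\begin{equation}
\sqrt{N(d)}~=~\max_{y>0}\,\frac{L+y}{\cosh y}\,.
\end{equation}
By Cauchy--Schwarz, $(L+y)^2\leq(L^2+1)(1+y^2)\leq(L^2+1)\cosh^2y$. Hence $N(d)\leq\frac14\log^2(d-1)+1$.

Furthermore, $\cosh^2y\geq1+y^2+y^4/3\geq(1+2/\sqrt3)\,y^2$, so $y/\cosh y<0.69<\log2$. Hence $\sqrt{N(d)}\leq L+\log2=\log(2\sqrt{d-1})\leq\log d$. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Processes attaining the optimal bound}\label{sec:optimal}

Reeb and Wolf showed that the first bound in (\ref{eq:pos}) is tight, and asked for the optimal bound when $\Delta S<0$. Their examples show that it cannot exceed $\Delta S+M(\Delta S,d)$ on $[-\log d,0]$, nor $0$ on $[-2\log d,-\log d]$. They left open whether it is smaller \cite[Section 7]{RW14}.

To answer this we need one more standard fact, the Araki--Lieb inequality $S(\rho'_{SR})\geq S(\rho'_S)-S(\rho'_R)$ \cite{AL70}. It says that $I(S':R')\leq2S(\rho'_R)$. Together with (\ref{eq:balance}), this gives
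\begin{equation}\label{eq:AL}
|\Delta S+S(\rho_R)|~\leq~S(\rho'_R)\,,
\end{equation}
and in particular $\Delta S\in[-2\log d,\log d]$. For $x$ in this interval, define
\begin{equation}\label{eq:defB}
B(x,d)~:=~\inf\big\{\Phi(s,r)\;\big|\;0\leq s\leq m,\ 0<r\leq m,\ |x+f(r)|\leq f(s)\big\}\,.
\end{equation}

\begin{theorem}[Optimal bound for either sign of $\Delta S$]\label{thm:optimal}
Let $2\leq d<\infty$ and $x\in[-2\log d,\log d]$. The infimum of $\beta\Delta Q$ over all processes with reservoir dimension $d$, arbitrary finite $d_S$, and $\Delta S=x$ equals $B(x,d)$. It suffices to take $d_S=d^2$.
\end{theorem}
\begin{proof}
For finite $\beta$, Eqs.\ (\ref{eq:master}) and (\ref{eq:AL}) give $\beta\Delta Q\geq B(x,d)$. For $\beta=\pm\infty$ we need only consider $\beta\Delta Q=0$ and $x\leq0$. Then $s=r=m$ is admissible in (\ref{eq:defB}), so $B(x,d)\leq0$.

Conversely, let $(s,r)$ be admissible in (\ref{eq:defB}). We adapt the swap examples of \cite[Appendix B]{RW14}. Take $\beta=1$ and $H=-\log\tau_r$, so that $\rho_R=\tau_r$. On $\C^d\otimes\C^d$, let $\psi$ be a pure state with both marginals equal to $\tau_s$, and put
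\begin{equation}
\rho_S~=~(1-\lambda)\,\tau_s\otimes\tau_s+\lambda\,\psi\,,\qquad\lambda\in[0,1]\,.
\end{equation}
The entropy of $\rho_S$ moves continuously from $2f(s)$ to $0$ as $\lambda$ goes from $0$ to $1$. So we can choose $\lambda$ with $S(\rho_S)=x+f(r)+f(s)$. Let $U$ swap the first factor of $S$ with $R$. Then $\rho'_S=\tau_r\otimes\tau_s$ and $\rho'_R=\tau_s$, whence $\Delta S=x$ and $\beta\Delta Q=\Phi(s,r)$.
\end{proof}

It remains to compare $B$ with the two candidates. The derivative of $rf'(r)$ is $f'(r)-1/(1-r)$, which decreases strictly from $+\infty$ to $-d$ on $(0,m]$. Let $r_*\in(0,m)$ be its zero, so that $(1-r_*)f'(r_*)=1$.

\begin{corollary}[Comparison with the candidates of Reeb and Wolf]\label{cor:compare}
For $2\leq d<\infty$:
\begin{enumerate}
\item[(i)] $B(x,d)=x+M(x,d)$ if $-f(r_*)\leq x\leq\log d$;
\item[(ii)] $B(x,d)<x+M(x,d)$ if $-\log d\leq x<-f(r_*)$;
\item[(iii)] $B(x,d)<0$ if $-2\log d<x<0$.
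\end{enumerate}
\end{corollary}
\begin{proof}
(i) Every pair admissible in (\ref{eq:MPhi}) is admissible in (\ref{eq:defB}), so $B(x,d)\leq x+M(x,d)$. Conversely, let $(s,r)$ be admissible in (\ref{eq:defB}). If $x+f(r)\geq0$, lower $s$ until $f(s)=x+f(r)$; this does not increase $\Phi$. Otherwise $f(r')=-x$ for some $r'\in(r,r_*]$, and
\[
\Phi(s,r)~\geq~-rf'(r)~\geq~-r'f'(r')~=~\Phi(0,r')\,.
\]
In both cases we have found a pair admissible in (\ref{eq:MPhi}) whose value is at most $\Phi(s,r)$.

(ii) Let $(s,r)$ attain the minimum in (\ref{eq:MPhi}). As $f$ is concave with $f(0)=0$, we have $f(r-s)\geq f(r)-f(s)=-x>f(r_*)$, so $r-s>r_*$. On $[r_*,m]$, the function $u(1-u)f'(u)$ has derivative $(1-2u)f'(u)-1\leq(1-u)f'(u)-1\leq0$. It is therefore bounded there by its initial value $r_*$, and
\[
\partial_r\Phi(s,r)~=~\frac{(r-s)-r(1-r)f'(r)}{r(1-r)}~>~0\,.
\]
Now lower $r$ by a small $\delta>0$. If $s>0$, the pair stays admissible in (\ref{eq:defB}). If $s=0$, restore admissibility by raising $s$ until $f(s)=f(r)-f(r-\delta)$. This requires only $s=o(\delta)$, since $f(s)/s\to\infty$ as $s\to0$. In either case $\Phi$ decreases strictly.

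(iii) The constraint in (\ref{eq:defB}) holds strictly at $s=r=m$. It therefore holds for some $s<r<m$, where $\Phi(s,r)<0$.
\end{proof}

\section{Open questions}\label{sec:open}

The processes in Theorem \ref{thm:optimal} use a system of dimension $d^2$, which is larger than the reservoir. We have not determined the optimal bound when $d_S$ is prescribed independently of $d$, for instance when a single qubit is erased. Nor have we addressed the question, also raised in \cite{RW14}, of the best bound in terms of the states $\rho_S$ and $\rho'_S$ themselves. Proposition \ref{prop:reduction} holds in both situations. The difficulty is that a unitary with a given small system may be unable to take the reservoir from $\tau_r$ to $\tau_s$.

\end{document}
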